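\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\dC}{\mathbb{C}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dQ}{\mathbb{Q}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\de}{\mathrm{e}}
\newcommand{\veps}{\varepsilon}

\begin{document}

\title[Lower bounds for stationarity conditions]{Lower bounds for the stationarity conditions of an autoregressive process with moving-average coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{RCAR process, MA process, Second-order stationarity, Ising model, Algebraic degree, NP-hardness.}

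\begin{abstract}
Pro\"ia and Soltane derived the second-order stationarity of an autoregressive process with MA(1) random coefficients from the spectral radius of a $3\times3$ matrix. We study the cost of such a criterion for MA($q$) coefficients. In an example with Rademacher noise and three nonzero weights, the stationarity condition is an integral of Onsager's type, and for $q\geq3$ the boundary of the stationarity region has algebraic degree exactly $2^q$. So an exact matrix criterion valid for all symmetric noises has exponential order or entries of exponential degree. For Gaussian noise, deciding whether the variance is finite is coNP-hard when $q$ is part of the input. An explicit formula nevertheless locates the critical scale of Gaussian coefficients within a factor $1.89$ for every $q$. For three-point noises given in the input, even a factor $2^q$ is NP-hard to achieve.
\end{abstract}

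\maketitle

\noindent\textbf{Notations and conventions.} We write $\rho(\cdot)$ for the spectral radius, $\otimes$ for the Kronecker product, $|A|$ for the cardinality of a set, $\gamma$ for Euler's constant, and $\ln^-x=\max(-\ln x,0)$. An even integer $p\geq2$ is fixed throughout. An algorithm receives a model as the full list of its parameters, zeros included, written as rational numbers.

\section{Introduction and Motivations}

Consider the random coefficient autoregression
\begin{equation}\label{Model}
X_t=\theta_t X_{t-1}+\veps_t,\qquad \theta_t=\theta+\sum_{j=0}^q\alpha_j\,\eta_{t-j}\qquad(t\in\dZ),
\end{equation}
driven by two independent strong white noises. For $q=0$, the classical condition of second-order stationarity is $\dE[\theta_0^2]<1$, see Nicholls and Quinn \cite{NQ}. Pro\"ia and Soltane \cite{PS} treat $q=1$. Their study rests on two explicit matrices $M$ and $H$, of orders $3$ and $5$. The condition $\rho(M)<1$ provides the variance and the limit of the usual estimator, and $\rho(H)<1$ provides the fourth moments needed by their test of correlation. They propose richer dependence in the coefficients as a direction for further work, and in \cite{PS2} they suggest that general moving averages can be handled at the price of heavier calculations. Our purpose is to bound that price from below, whatever the method.

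Moments of \eqref{Model} under dependent coefficients have been studied since Tj{\o}stheim \cite{Tj} and Pourahmadi \cite{Po}. Karlsen \cite{Ka} gave necessary conditions and sufficient conditions in the Gaussian case, and criteria based on a spectral radius are standard for Markov-switching models \cite{FZ}. We know of no lower bound on the complexity of such conditions for \eqref{Model}. The closest hardness results concern products of arbitrary matrices \cite{TB,AP}, and moments of products of Gaussian variables with an arbitrary covariance matrix, see Meiburg \cite{Me} and Ebrahimnejad \textit{et al.} \cite{ENO}. They do not apply here, because the recursion is scalar and the coefficients are stationary.

In Section \ref{SecDeg}, we note that a matrix of order $3^q$ always decides second-order stationarity, and we prove that exponential growth is unavoidable. The proof uses an exactly solvable example with Rademacher noise and needs no assumption from complexity theory. In Section \ref{SecHard} we allow arbitrary algorithms. Unless $\mathrm P=\mathrm{NP}$, none runs in polynomial time for Gaussian, uniform or Laplace noise. Section \ref{SecApprox} deals with approximate criteria, and Section \ref{SecProofs} contains the proofs.

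Several tools are borrowed. The example is a triangular Ising model \cite{On,Ho} with the helical boundary condition of Kramers and Wannier \cite{KW}, and we solve it by the fermionic method of \cite{Kau,SML}. The encoding of a graph by differences of integers follows Codenotti \textit{et al.} \cite{CGV}. Turning a moment into a maximum by repeating variables is an idea used in \cite{Me,ENO}. The Gaussian approximation is a stationary, real analogue of the approximations of positive semidefinite permanents in \cite{AGOS,ENO,AE}. We use the following hypotheses.
\begin{itemize}
\item[(A$_1$)] The sequences $(\veps_t)$ and $(\eta_t)$ are i.i.d., mutually independent and symmetrically distributed, with $0<\dE[\veps_0^{\,p}]<\infty$ and $\dE[\eta_0^{\,p(q+1)}]<\infty$.
\item[(A$_2$)] The variable $\eta_0$ has a bounded density, and the set where $\psi(u)=\ln\dE[\de^{u\eta_0}]$ is finite is an open interval.
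\end{itemize}

\begin{rem}
Hypothesis \textnormal{(A$_1$)} is in force everywhere. Hypothesis \textnormal{(A$_2$)} is only needed in Section \ref{SecHard}. It holds for the centered Gaussian, uniform and Laplace laws.
\end{rem}

\section{Stationarity and Algebraic degree}\label{SecDeg}

We call the model \emph{stationary of order $p$} if \eqref{Model} has a strictly stationary solution, adapted to $\cF_t=\sigma(\veps_s,\eta_s,\ s\leq t)$, with $\dE[X_0^p]<\infty$. Let
$$
m_k=\dE[(\theta_1\cdots\theta_k)^p]\qquad\text{and}\qquad R_p=\lim_{k\to\infty}m_k^{1/(pk)}.
$$
On the polynomials in $y=(y_1,\ldots,y_q)$ of degree at most $p$ in each variable, define
$$
(Tg)(y)=\dE\big[(\theta+\alpha_0\eta_0+y_1)^p\,g(\alpha_1\eta_0+y_2,\ldots,\alpha_{q-1}\eta_0+y_q,\alpha_q\eta_0)\big].
$$
This is a matrix of order $(p+1)^q$, whose entries are polynomials in the parameters and in the moments of $\eta_0$. For $q=1$, $\alpha_0=1$ and $\alpha_1\neq0$, it is similar to the matrix $M$ of \cite{PS} when $p=2$, and to $H$ when $p=4$. The following routine extension is our benchmark.

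\begin{prop}\label{PropT}
The limit $R_p$ exists and $R_p^{\,p}=\rho(T)$. The model is stationary of order $p$ if and only if $R_p<1$.
\end{prop}
\begin{proof}
See Section \ref{SecProofT}.
\end{proof}

Multiplying $(\theta,\alpha_0,\ldots,\alpha_q)$ by $s>0$ multiplies $R_p$ by $s$, so $1/R_p$ is the critical scale of the coefficients. Now let $q\geq3$ and consider the example
\begin{equation}\label{Ex}
\theta_t=a\,\eta_t+b\,\eta_{t-1}+c\,\eta_{t-q},\qquad \dP(\eta_0=\pm1)=\tfrac12,\qquad a,b,c>0.
\end{equation}
Put $w_0=a^2+b^2+c^2$, $w_1=2ab$, $w_2=2ac$, $w_3=2bc$, and
\begin{gather*}
B_1=w_0w_1-w_2w_3,\qquad B_2=w_0w_2-w_1w_3,\qquad B_3=w_0w_3-w_1w_2,\\
P(z)=\sum_{i=0}^3w_i^2-B_1(z+z^{-1})+B_2(z^q+z^{-q})+B_3(z^{q-1}+z^{1-q}).
\end{gather*}

\begin{thm}\label{ThmOns}
In the model \eqref{Ex},
\begin{equation}\label{Ons}
\ln R_2=\frac1{8\pi}\int_{-\pi}^{\pi}\ln|P(\de^{ix})|\,dx.
\end{equation}
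Thus the model is stationary of order $2$ if and only if this integral is negative.
\end{thm}
\begin{proof}
See Section \ref{SecProofOns}.
\end{proof}

This condition is short, but it has no algebraic form of moderate degree.

\begin{thm}\label{ThmDeg}
Let $q\geq3$, and let $\mathcal S_q\subset(0,\infty)^3$ be the set of $(a,b,c)$ for which \eqref{Ex} is stationary of order $2$.
\begin{enumerate}
\item The least degree of a nonzero polynomial vanishing on the boundary surface $\{R_2=1\}$ is exactly $2^q$.
\item Every description of $\mathcal S_q$ by a finite Boolean combination of polynomial inequalities in $(a,b,c)$ contains a polynomial of degree at least $2^q$.
\item Let $\cM$ be a matrix of order $d$ whose entries are real polynomials of degree at most $r$ in $(a,b,c)$. If $\mathcal S_q=\{\rho(\cM)<1\}\cap(0,\infty)^3$, then $r\,d^2\geq2^{q-1}$.
\end{enumerate}
\end{thm}
\begin{proof}
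See Section \ref{SecProofDeg}.
\end{proof}

\begin{rem}
In \cite{PS}, $\alpha_0=1$ and the moments $\tau_k$ of the noise are parameters. Our example then reads $\alpha_1=b/a$, $\alpha_q=c/a$ and $\tau_{2k}=a^{2k}$. A polynomial of degree $r$ in the $\alpha_j$ and $\tau_2,\ldots,\tau_{2q+2}$, multiplied by $a^r$, has degree at most $(2q+3)r$ in $(a,b,c)$. Up to the factor $2q+3$, the bounds therefore apply to every exact criterion in those parameters that is valid for all symmetric noises.
\end{rem}

\section{Hardness for a fixed noise}\label{SecHard}

Theorem \ref{ThmDeg} leaves room for criteria that are not algebraic, such as \eqref{Ons}, and for criteria tailored to one noise distribution. The next result excludes efficient criteria of both kinds. The order $q$ is part of the input.

\begin{thm}\label{ThmHard}
Fix $p$ and a law of $\eta_0$ satisfying \textnormal{(A$_1$)--(A$_2$)}. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm decides from $(\theta,\alpha_0,\ldots,\alpha_q)$ whether the model is stationary of order $p$. For standard Gaussian noise, the problem is coNP-hard under many-one reductions. Both statements remain true on the inputs satisfying
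\begin{equation}\label{Promise}
\dE[\theta_0^2]\leq\tfrac12\qquad\text{and}\qquad|R_p-1|\geq\tfrac1q.
\end{equation}
\end{thm}
\begin{proof}
See Section \ref{SecProofHard}.
\end{proof}

\begin{rem}
The first condition in \eqref{Promise} gives $\dE[\ln|\theta_0|]<0$, so a strictly stationary solution exists by \cite{Br} and only its moments are in question. The second shows that the difficulty does not come from numerical precision. The cases $p=2$ and $p=4$ are the MA($q$) versions of the conditions $\rho(M)<1$ and $\rho(H)<1$ of \cite{PS}.
\end{rem}

\section{Approximate criteria}\label{SecApprox}

For Gaussian coefficients, the difficulty is confined to a bounded range of scales. Assume that $f(x)=|\sum_j\alpha_j\de^{ijx}|^2$ is not identically zero. For $0<u<1/\max f$, put
$$
\Gamma(u)=\frac{u\,\theta^2}{2(1-uf(0))}-\frac1{4\pi}\int_{-\pi}^{\pi}\ln(1-uf(x))\,dx,\qquad
U_p=\inf_u\sqrt{\frac p{\de u}}\ \de^{\Gamma(u)/p}.
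$$

\begin{thm}\label{ThmGauss}
If $\eta_0$ is standard Gaussian, then for all $q$,
$$
\frac{U_p}{\sqrt{2\de^{\gamma}}}\leq R_p\leq U_p.
$$
In particular, the model is stationary of order $p$ if $U_p<1$, and it is not if $U_p\geq1.89$.
\end{thm}
\begin{proof}
See Section \ref{SecProofGauss}.
\end{proof}

The upper bound is an elementary exponential moment estimate, for which we claim no priority (compare \cite{Ka}). The point is that it loses only a universal factor. Nothing similar is possible for general symmetric noises.

\begin{thm}\label{ThmInapprox}
Let $\eta_0$ be symmetric on $\{-1,0,1\}$, the rational number $\dP(\eta_0\neq0)$ being part of the input. It is NP-hard to compute a number between $2^{-q}R_p$ and $2^qR_p$.
\end{thm}
\begin{proof}
See Section \ref{SecProofInapprox}.
\end{proof}

The approach of \cite{PS} to stationarity thus extends to each fixed $q$, at an algebraic cost that is necessarily exponential in $q$. Two questions remain. We do not know whether, for Gaussian noise, every fixed approximation factor larger than $1$ can be reached in polynomial time. We also do not know the exact degree of the boundary for Gaussian noise.

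\section{Proofs of the main results}\label{SecProofs}

\subsection{Proof of Proposition \ref{PropT}}\label{SecProofT}

Let $Z_{t,j}=\sum_{i=j}^q\alpha_i\eta_{t+j-i}$ and $Z_t=(Z_{t,1},\ldots,Z_{t,q})$. Then
$$
\theta_{t+1}=\theta+\alpha_0\eta_{t+1}+Z_{t,1}\qquad\text{and}\qquad Z_{t+1,j}=\alpha_j\eta_{t+1}+Z_{t,j+1}.
$$
Hence $T^kg(y)$ is the expectation of $(\theta_1\cdots\theta_k)^pg(Z_k)$ when this recursion starts from $y$. In particular $m_k=\dE[T^k1(Z_0)]\leq C\Vert T^k\Vert$.

Both $T$ and $m_k$ depend on $\eta_0$ only through its first $p(q+1)$ moments. By Carath\'eodory's theorem, these are the moments of a finitely supported law. For such a law, $\theta_1,\ldots,\theta_q$ and $g(Z_k)$ are bounded, while $\theta_{q+1},\ldots,\theta_k$ do not depend on $y$. So $|T^kg(y)|\leq C(g,y)\,m_{k-q}$, and $\Vert T^k\Vert\leq Cm_{k-q}$ since the dimension is finite. It follows that $m_k^{1/k}\to\rho(T)$, and that $\sum m_k<\infty$ if and only if $\rho(T)<1$.

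Let $\pi_j=\theta_0\cdots\theta_{1-j}$, with $\pi_0=1$. If $R_p<1$, the series $\sum_j\pi_j\veps_{-j}$ converges in $L^p$ and its shifts form the required solution. Conversely, any adapted solution satisfies $X_0=\sum_{j<k}\pi_j\veps_{-j}+\pi_kX_{-k}$. Conditioning on $(\eta_t)$ and $\cF_{-k}$ and using Jensen's inequality,
$$
\dE[X_0^p]\geq\dE\Big[\Big(\dE[\veps_0^2]\sum_{j<k}\pi_j^2\Big)^{p/2}\Big]\geq\dE[\veps_0^2]^{p/2}\sum_{j<k}m_j.
$$
So stationarity of order $p$ implies $\sum m_k<\infty$. \qed

\subsection{Proof of Theorem \ref{ThmOns}}\label{SecProofOns}

The complex functions of $(x_0,\ldots,x_q)\in\{\pm1\}^{q+1}$ have the basis of monomials $x_A=\prod_{j\in A}x_j$. Let $\cV$ be the subspace of functions that do not depend on $x_q$. Let $\Pi$ be the average over $x_0$, and let $\Theta$ rename $x_1,\ldots,x_q$ as $x_0,\ldots,x_{q-1}$. On $\cV$, consider $T_0=\Theta\,\Pi\,W$, where $W$ is the multiplication by
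$$
(ax_0+bx_1+cx_q)^2=w_0+w_1x_0x_1+w_2x_0x_q+w_3x_1x_q.
$$
The operator $T_0$ preserves nonnegative functions, and $m_k$ is the average of $T_0^k1$. Thus $m_k\leq\Vert T_0^k\Vert_\infty\leq2^qm_k$, and $\rho(T_0)=R_2^2$. The restriction $T_0^{\rm ev}$ of $T_0$ to the even functions has the same spectral radius, because $1$ is even.

We introduce the Jordan--Wigner operators. Set
$$
\chi_j^*x_A=(-1)^{|\{i\in A\,:\,i<j\}|}\,x_{A\cup\{j\}}\quad\text{if }j\notin A,\qquad\chi_j^*x_A=0\quad\text{otherwise},
$$
and let $\chi_j$ be the transpose of $\chi_j^*$. The operators $u_j=\chi_j^*+\chi_j$ and $v_j=\chi_j^*-\chi_j$ anticommute pairwise, with $u_j^2=1$ and $v_j^2=-1$. Put
$$
G=w_0+w_1u_1\chi_0+w_2\chi_0\chi_q^*+w_3u_1\chi_q^*\qquad\text{and}\qquad T_1=\Theta\,\Pi\,G\quad\text{on }\cV.
$$
For $A\subset\{1,\ldots,q-1\}$,
\begin{align*}
\Pi G\,x_A&=w_0\,x_A+(-1)^{|A|}w_3\,x_1x_qx_A,\\
\Pi G\,(x_0x_1x_A)&=w_1\,x_A+(-1)^{|A|}w_2\,x_1x_qx_A.
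\end{align*}
The same formulas without the signs describe $\Pi W$. So $T_1=T_0$ on even functions, and in the monomial basis the entries of $T_0$ are the absolute values of those of $T_1$. The formulas also split $\Pi G$ into $2^{q-1}$ blocks of determinant $\pm B_2$. Therefore
\begin{equation}\label{RhoDet}
\rho(T_1)=R_2^2\qquad\text{and}\qquad|\det T_1|=|B_2|^{2^{q-1}}.
\end{equation}
The following calculation is carried out in the Appendix.

\begin{lem}\label{LemMode}
For each nonzero root $z$ of $P$, there is a nonzero linear combination $\phi_z$ of $u_0,v_0,\ldots,u_{q-1},v_{q-1}$ such that $T_1\phi_z=z\,\phi_zT_1$.
\end{lem}

Assume first that $B_2\neq0$ and that the roots of $P$ are simple. This excludes only a proper algebraic set of parameters, since $P=(w_0+w_2z^q)(w_0+w_2z^{-q})$ when $b=0$. As $P(z)=P(1/z)$, the numbers $\pm1$ cannot be simple roots. We may thus list the roots as $z_1^{\pm1},\ldots,z_q^{\pm1}$ with $|z_j|\geq1$.

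The $2q$ operators $\phi_z$ are eigenvectors of the conjugation by $T_1$, with distinct eigenvalues. So they form a basis of the span of the $u_j$ and $v_j$, $j<q$. On this span, $\phi\phi'+\phi'\phi$ is a nondegenerate scalar-valued bilinear form. It is invariant under conjugation, so it vanishes on $(\phi_z,\phi_{z'})$ unless $zz'=1$. After normalization, the $\phi_{z_j}$ and $\phi_{1/z_j}$ therefore satisfy the canonical anticommutation relations.

Since $\dim\cV=2^q$, the common kernel of the $\phi_{z_j}$ is a line, and applying the products $\prod_{j\in J}\phi_{1/z_j}$ to a generator of that line gives a basis of $\cV$. The line is invariant under $T_1$, with some eigenvalue $\lambda_0$. Hence the eigenvalues of $T_1$ are the numbers $\lambda_0\prod_{j\in J}z_j^{-1}$ for $J\subset\{1,\ldots,q\}$. By \eqref{RhoDet},
$$
R_2^4=|\lambda_0|^2=|B_2|\prod_{j=1}^q|z_j|.
$$
This is \eqref{Ons}, by Jensen's formula. The remaining parameters follow from the continuity of the spectral radius, and from that of the Mahler measure $\exp\frac1{2\pi}\int\ln|P|$ on polynomials of bounded degree \cite{Bo}. \qed

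\subsection{Proof of Theorem \ref{ThmDeg}}\label{SecProofDeg}

Take $a=1$. For complex $(b,c)$ near the origin, $P$ is close to $1$ on the unit circle. So $R=\exp\frac1{8\pi}\int\ln P$ is holomorphic there, and it equals $R_2$ when $b,c>0$.

\begin{lem}\label{LemDeg}
The germ $R$ satisfies no nonzero polynomial equation of degree less than $2^q$ over the field $\mathbb F=\dC(b,c)$.
\end{lem}

\begin{proof}
\emph{Expansion in $c$.} At $c=0$, $P$ reduces to
$$
P_0=(1+b^2)^2(1-\varrho z)(1-\varrho/z)\qquad\text{with}\qquad\varrho=\frac{2b}{1+b^2},
$$
so that $R^2=1+b^2$. For $n\geq1$, the coefficient of $c^n$ in $\ln R$ is the mean on the unit circle of a Laurent polynomial divided by $P_0^n$. This mean is a sum of residues at $0$ and $\varrho$, hence a rational function of $b$. Therefore $\mathbb F(R^2)\subset\dC(b)((c))$. Since $R(b,0)=\sqrt{1+b^2}$ is not rational, $R\notin\mathbb F(R^2)$. It is thus enough to prove that $R^4$ has degree at least $2^{q-1}$ over $\mathbb F$.

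We will need the first coefficient. At $c=0$,
$$
\partial_cP=2(1-b^2)\big(z^q+z^{-q}-b\,(z^{q-1}+z^{1-q})\big),
$$
and the mean of $z^n/P_0$ is $\varrho^{|n|}/(1-b^2)^2$. This gives
\begin{equation}\label{Deriv}
\partial_cR^4\,\big|_{c=0}=\frac{2^{q+1}\,b^q}{(1+b^2)^{q-2}}.
\end{equation}

\emph{Permutations of the roots.} Let $\Omega\subset\dC^2$ be the set where $B_2\neq0$ and the roots of $P$ are simple. It is the complement of an algebraic curve. In $\Omega$ near the origin, let $z_1,\ldots,z_q$ be the roots outside the unit disk. Factorizing $P$ shows that
\begin{equation}\label{Prod}
R^4=(-1)^qB_2\,z_1\cdots z_q.
\end{equation}
The monodromy group of the roots over $\Omega$ commutes with $z\mapsto1/z$. It is thus a subgroup of $\{\pm1\}^q\rtimes\mathfrak S_q$, where the first factor inverts some of the $z_j$ and the second permutes them.

Set $b=t\beta/2$ and $c=t^q/2$. As $t\to0$,
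$$
P(\zeta/t)=\zeta^q-\beta\zeta+1+O(t^2),
$$
locally uniformly in $\beta$ and $\zeta\neq0$. The roots of the limit are the preimages of $\beta$ under $\zeta\mapsto\zeta^{q-1}+\zeta^{-1}$. On $\dC\setminus\{0\}$, this map has $q$ simple critical points, given by $(q-1)\zeta^q=1$, and their critical values $q/((q-1)\zeta)$ are distinct. Its monodromy group is transitive and generated by transpositions, so it is $\mathfrak S_q$. Fix finitely many generating loops in the $\beta$-plane. For small $t>0$, they give loops in $\Omega$ along which the $tz_j$ stay close to the roots of the limit. These loops realize all permutations of $z_1,\ldots,z_q$. Consequently the monodromy group is $\cN\rtimes\mathfrak S_q$, for a subgroup $\cN$ of $\{\pm1\}^q$ invariant under permutations.

\emph{Inversions of the roots.} Suppose that every element of $\cN$ inverts all of the $z_j$ or none. Then
$$
(-1)^qB_2\Big(\prod_jz_j+\prod_jz_j^{-1}\Big)=R^4+B_2^2\,R^{-4}
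$$
extends to a single-valued holomorphic function on $\Omega$. It is bounded by twice the Mahler measure of $P$, hence by $2\max_{|z|=1}|P(z)|$, which grows polynomially in $(b,c)$. By the theorems of Riemann and Liouville, it is a polynomial. As $B_2^2=O(c^2)$, the right-hand side of \eqref{Deriv} would be a polynomial, which is false for $q\geq3$.

So some element of $\cN$ inverts a root $z_i$ and fixes a root $z_j$. Its product with its image under the transposition $(i\,j)$ inverts exactly these two roots. Hence $\cN$ contains all inversions of an even number of roots, and $|\cN|\geq2^{q-1}$. A nontrivial element of $\cN$ strictly decreases the modulus of \eqref{Prod} at the base point. The stabilizer of $R^4$ in $\cN$ is therefore trivial, and $R^4$ has at least $2^{q-1}$ distinct analytic continuations. All of them satisfy any equation over $\mathbb F$ that $R^4$ satisfies.
\end{proof}

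We return to the theorem. Let $\Phi$ be a nonzero polynomial of degree $n$, with homogeneous parts $\Phi_j$, that vanishes at $(1,b,c)/R$ for all small $b,c>0$. Then $\sum_j\Phi_j(1,b,c)R^{n-j}=0$, so $n\geq2^q$ by Lemma \ref{LemDeg}. On the other hand, $T_0^{\rm ev}$ is a nonnegative matrix of order $2^{q-1}$ with quadratic entries. By the Perron--Frobenius theorem, $\det(I-T_0^{\rm ev})$ vanishes on $\{R_2=1\}$. This proves (1).

By homogeneity, each point of $\{R_2=1\}$ lies outside $\mathcal S_q$ and is a limit of points of $\mathcal S_q$. In a description as in (2), the product of the nonzero polynomials must therefore vanish on this surface. Holomorphic germs form an integral domain, so one factor vanishes at $(1,b,c)/R$ for all small $b,c$. This proves (2).

In (3), continuity gives $\rho(\cM)=1$ on the surface. Since $\cM$ is real, $\det(I-\cM\otimes\cM)$ vanishes there. This polynomial has degree at most $2rd^2$ and is nonzero on $\mathcal S_q$, so (1) applies. \qed

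\subsection{Proof of Theorem \ref{ThmHard}}\label{SecProofHard}

Let $D$ be a finite set of positive integers. A set of integers \emph{avoids} $D$ if none of its differences lies in $D$. Let $\mu_n$ be the largest size of such a subset of $\{0,\ldots,n-1\}$. By subadditivity, $\mu(D)=\lim\mu_n/n$ exists. This is the density in Motzkin's problem \cite{CG}. We first show that $R_p$ encodes $\mu(D)$, and then that $\mu(D)$ encodes the clique number of a graph.

Under (A$_2$), $u\psi'(u)$ increases continuously from $0$ to $\infty$ on the positive part of the domain of $\psi$. Define $\lambda>0$, $\xi$ and $r_0$ by
$$
\lambda\psi'(\lambda)=p,\qquad\xi=\psi'(\lambda),\qquad r_0=\ln\xi-1+\psi(\lambda)/p.
$$
Below, constants $C$ depend only on $p$ and on the law of $\eta_0$. The symbols $O(1)$ and $o(k)$ refer to $k\to\infty$ in a fixed model.

\begin{lem}\label{LemMotz}
There is a constant $C_0\geq1$ with the following property. Let $d=|D|\geq1$, let $N\geq C_0d$ be an integer, and put $L=N^6$ and $K=N^9$. If $|\theta-2(d-1)\xi/N|\leq N^{-2}$, then the coefficients
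\begin{equation}\label{Gadget}
\theta_t=\theta+Y_t-\frac1N\sum_{h\in D}Y_{t-hK}\qquad\text{with}\qquad Y_t=\frac1L\sum_{l=0}^{L-1}\eta_{t-l}
\end{equation}
satisfy
$$
\Big|\ln R_p-r_0-\frac{d-2+4\mu(D)}N\Big|\leq\frac{C_0\,d^2}{N^2}.
$$
\end{lem}

\begin{proof}
Here $q=K\max D+L-1$. We take $k$ to be a multiple of $K$ and use the times $0\leq t<k$. For $\sigma\in\{\pm1\}^{\dZ}$, let
$$
\mathcal H_k(\sigma)=\sum_{t=0}^{k-1}\Delta_t\qquad\text{with}\qquad\Delta_t=2(d-1)\sigma_t-\sum_{h\in D}\sigma_t\sigma_{t-hK}.
$$
Let $A$ be the set of $t\in[0,k)$ with $\sigma_t=-1$, and let $\nu$ count the pairs in $A$ whose difference is in $KD$. Writing $\sigma_t=1-2\cdot1_{\{\sigma_t=-1\}}$, we find
$$
\mathcal H_k(\sigma)=(d-2)k+4(|A|-\nu)+O(1).
$$
Deleting one point from each such pair leaves a set that avoids $KD$ and has at least $|A|-\nu$ points. Treating each residue class modulo $K$ separately, we see that the maximum of $|A|-\nu$ is $K\mu_{k/K}$. Hence
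\begin{equation}\label{Ground}
\max_\sigma\mathcal H_k(\sigma)=k\,(d-2+4\mu(D))+o(k).
\end{equation}
Up to $O(1)$, this value is attained by a sequence $\sigma$ that is constant on each interval $[iK,(i+1)K)$.

\emph{Upper bound.} By concavity of the logarithm, $|y|^p\leq(\xi/\de)^p\de^{\lambda|y|}$ for all real $y$. So
$$
m_k\leq(\xi/\de)^{pk}\,\dE\Big[\exp\Big(\lambda\sum_t|\theta_t|\Big)\Big].
$$
Cut $[0,k)$ into blocks of length $N^3$, and let $\Sigma$ be the set of the $2^{k/N^3}$ sign sequences that are constant on these blocks. If $t_0$ is the first point of the block of $t$ and $\sigma_t$ is the sign of $\theta_{t_0}$, then $|\theta_t|\leq\sigma_t\theta_t+2|\theta_t-\theta_{t_0}|$. Since $Y_t-Y_{t-1}=(\eta_t-\eta_{t-L})/L$, it follows that
$$
\sum_t|\theta_t|\leq\max_{\sigma\in\Sigma}\sum_t\sigma_t\theta_t+\frac8{N^3}\sum_{s=-q}^{k-1}|\eta_s|.
$$
Fix $\sigma\in\Sigma$ and extend it by zero. Then $\sum_t\sigma_t\theta_t=\theta\sum_t\sigma_t+\sum_s\bar\sigma_s\eta_s$, where
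$$
\bar\sigma_s=\frac1L\sum_{l=0}^{L-1}\tilde\sigma_{s+l}\qquad\text{and}\qquad\tilde\sigma_s=\sigma_s-\frac1N\sum_{h\in D}\sigma_{s+hK}.
$$
For $C_0$ large, all exponents below stay in a fixed compact subset of the domain of $\psi$. There, $\ln\dE[\de^{u\eta_0+v|\eta_0|}]\leq\psi(u)+Cv$ for small $v\geq0$. By convexity, $\sum_s\psi(\lambda\bar\sigma_s)\leq\sum_s\psi(\lambda\tilde\sigma_s)$. For $0\leq s<k-q$, the evenness of $\psi$ and Taylor's formula give
$$
\psi(\lambda\tilde\sigma_s)\leq\psi(\lambda)-\frac pN\sum_{h\in D}\sigma_s\sigma_{s+hK}+\frac{Cd^2}{N^2}.
$$
We also have $|\lambda\theta-2p(d-1)/N|\leq\lambda N^{-2}$. Bounding the maximum over $\Sigma$ of the exponentials by their sum, we obtain
$$
\ln m_k\leq pk\,r_0+\frac pN\max_\sigma\mathcal H_k(\sigma)+\frac{Ckd^2}{N^2}+O(1).
$$

\emph{Lower bound.} Take the sequence $\sigma$ described after \eqref{Ground}. Let $\dQ$ have density $\prod_{s=-q}^{k-1}\de^{\lambda\sigma_s\eta_s-\psi(\lambda)}$ with respect to $\dP$. Under $\dQ$, these $\eta_s$ are independent, with means $\xi\sigma_s$ and variance $\psi''(\lambda)$. Put $V_t=\sigma_t\theta_t/\xi$. Jensen's inequality yields
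\begin{equation}\label{Gibbs}
\ln m_k\geq pk\ln\xi+p\sum_t\dE_{\dQ}[\ln|V_t|]-(k+q)(p-\psi(\lambda)).
\end{equation}
By (A$_2$) and H\"older's inequality, there is $\kappa>0$ such that $\dQ(|\eta_t-y|\leq\delta)\leq C\delta^\kappa$ for all $y$ and all $\delta>0$. Since $\theta_t-\eta_t/L$ is independent of $\eta_t$,
\begin{equation}\label{SmallBall}
\dE_{\dQ}[(\ln^-|V_t|)^2]\leq C\ln^2N.
\end{equation}

Suppose that the residue of $t$ modulo $K$ is at least $L$. Then $\sigma$ is constant on each averaging window in \eqref{Gadget}. So the mean of $V_t$ is within $CN^{-2}$ of $1+\Delta_t/N$, and its variance is at most $C/L$. As $|\Delta_t|\leq3d$, Chebyshev's inequality gives $\dQ(V_t<1/2)\leq C/L$ for $C_0$ large. For all $v\neq0$,
$$
\ln|v|\geq(v-1)-(v-1)^2-1_{\{v<1/2\}}\ln^-|v|.
$$
With \eqref{SmallBall} and the Cauchy--Schwarz inequality, we get
$$
\dE_{\dQ}[\ln|V_t|]\geq\frac{\Delta_t}N-\frac{Cd^2}{N^2}.
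$$
The other times form a proportion $N^{-3}$ of $[0,k)$. For them, \eqref{SmallBall} gives $\dE_{\dQ}[\ln|V_t|]\geq\Delta_t/N-C\ln N$. Thus \eqref{Gibbs} becomes
$$
\ln m_k\geq pk\,r_0+\frac pN\mathcal H_k(\sigma)-\frac{Ckd^2}{N^2}+O(1).
$$
The two bounds and \eqref{Ground} prove the lemma.
\end{proof}

Now take a graph on $\{1,\ldots,n\}$ with clique number $\omega$. With $B=3n^2+1$, put
$$
s_v=v+Bv^2+B^2v^3,\qquad S=s_n,\qquad F=\{|s_u-s_v|\,:\,uv\text{ is an edge}\}.
$$

\begin{lem}\label{LemClique}
The largest size of a set of integers whose positive differences all lie in $F$ is $\omega$.
\end{lem}

\begin{proof}
A clique gives such a set through $v\mapsto s_v$. For the converse, note that the digits of $s_u+s_v+s_w$ in base $B$ determine the first three power sums of $u,v,w$, hence the multiset $\{u,v,w\}$.

Let $\{y_1,\ldots,y_r\}$ be such a set. For $j\geq2$, write $y_j-y_1=s_{u_j}-s_{v_j}$ with $u_jv_j$ an edge. For distinct $i,j\geq2$, write also $y_i-y_j=s_u-s_v$ with $uv$ an edge. Then $\{u_i,v_j,v\}=\{v_i,u_j,u\}$ as multisets. As there are no loops, either $u_i=u_j$ and $\{v_i,v_j\}=\{u,v\}$, or $v_i=v_j$ and $\{u_i,u_j\}=\{u,v\}$. So the distinct pairs $(u_j,v_j)$ agree two by two in one coordinate, and this must be the same coordinate for all of them. The common vertex and the $r-1$ other endpoints form a clique.
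\end{proof}

Let $Q=2nS$ and $D=\{1,\ldots,Q-1\}\setminus F$. By Lemma \ref{LemClique}, a set avoiding $D$ has at most $\omega$ points among any $Q$ consecutive integers. Repeating the image of a largest clique with period $Q+S$ gives a set avoiding $D$. Hence
\begin{equation}\label{MuOmega}
\omega-\tfrac12\leq Q\,\mu(D)\leq\omega.
\end{equation}

To decide whether $\omega\geq\omega_0$, where $1\leq\omega_0\leq n$, take $N=C_1Q^3$ with a fixed integer $C_1\geq2(C_0+1)$. Choose a rational $\theta$ as in Lemma \ref{LemMotz}, and multiply \eqref{Gadget} by a rational $s>0$ such that
$$
\Big|\ln s+r_0+\frac{d-2}N+\frac{4\omega_0-3}{NQ}\Big|\leq\frac1{N^2}.
$$
The resulting model has size polynomial in $n$ and satisfies
$$
\Big|\ln R_p-\frac{4Q\mu(D)-4\omega_0+3}{NQ}\Big|\leq\frac1{2NQ}.
$$
By \eqref{MuOmega}, $\ln R_p\geq1/(2NQ)$ if $\omega\geq\omega_0$, and $\ln R_p\leq-1/(2NQ)$ otherwise. Moreover $q\geq N^9$ and $\dE[\theta_0^2]\leq Cd^2/N^2$, so \eqref{Promise} holds for $C_1$ large.

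The construction uses $O(\ln n)$ binary digits of the constants $\xi$ and $r_0$. For standard Gaussian noise, $\xi=\sqrt p$ and $r_0=(\ln p-1)/2$. We then have a polynomial-time reduction from the clique problem to nonstationarity. For a general law, these digits are an advice string of logarithmic length. A polynomial-time algorithm for stationarity would give $\mathrm{NP}\subset\mathrm{P}/\log$, which implies $\mathrm P=\mathrm{NP}$ by a theorem of Karp and Lipton \cite{KL}. \qed

\subsection{Proof of Theorem \ref{ThmGauss}}\label{SecProofGauss}

We first check that every nondegenerate Gaussian variable $V$ satisfies
\begin{equation}\label{LogGauss}
\dE[\ln V^2]\geq\ln\dE[V^2]-\ln(2\de^\gamma).
\end{equation}
By scaling, let $V$ have variance $1$ and mean $\sqrt{2s}$. Then $V^2$ is a chi-square variable with $1+2J$ degrees of freedom, where $J$ is Poisson with mean $s$. So $\dE[\ln V^2]=\ln2+\dE[\Psi(J+\frac12)]$, where $\Psi$ is the digamma function. This gives equality in \eqref{LogGauss} at $s=0$. The derivative in $s$ of the left-hand side is $\dE[(J+\frac12)^{-1}]$. By Jensen's inequality it is at least $(s+\frac12)^{-1}$, which is the derivative of the right-hand side.

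Let $n=k+q$. Index $\eta_{1-q},\ldots,\eta_k$ by $\dZ/n\dZ$ and define $\theta_t$ cyclically, which leaves $\theta_1,\ldots,\theta_k$ unchanged. The covariance matrix is circulant, with eigenvalues $f(2\pi j/n)$. Hence
$$
\ln\dE\Big[\exp\Big(\frac u2\sum_{t\in\dZ/n\dZ}\theta_t^2\Big)\Big]=n\,\Gamma_n(u),
$$
where $\Gamma_n$ is $\Gamma$ with the integral replaced by its Riemann sum. We have $\Gamma_n\to\Gamma$ and $\Gamma_n'\to\Gamma'$. Since $|y|^p\leq(p/(\de u))^{p/2}\de^{uy^2/2}$, we get $m_k\leq(p/(\de u))^{pk/2}\de^{n\Gamma_n(u)}$. Thus $R_p\leq U_p$.

As $f$ is a trigonometric polynomial, $\Gamma'(u)\to\infty$ when $u\to1/\max f$. So there is $u$ with $2u\Gamma'(u)=p$. Let $\dQ$ have density proportional to $\exp(\frac u2\sum_t\theta_t^2)$. It is Gaussian and invariant under cyclic shifts. Therefore $\dE_{\dQ}[\theta_t^2]=2\Gamma_n'(u)$ for each $t$, and the relative entropy of $\dQ$ is $n(u\Gamma_n'(u)-\Gamma_n(u))$. By Jensen's inequality and \eqref{LogGauss},
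$$
\ln m_k\geq\frac{pk}2\ln\frac{2\Gamma_n'(u)}{2\de^\gamma}-n\big(u\Gamma_n'(u)-\Gamma_n(u)\big).
$$
Dividing by $pk$ and letting $k\to\infty$,
$$
\ln R_p\geq\frac12\ln\frac p{\de u}+\frac{\Gamma(u)}p-\frac12\ln(2\de^\gamma)\geq\ln U_p-\frac12\ln(2\de^\gamma).
$$
The last assertion follows from Proposition \ref{PropT} and $\sqrt{2\de^\gamma}<1.89$. \qed

\subsection{Proof of Theorem \ref{ThmInapprox}}\label{SecProofInapprox}

Let $A\subset\{0,\ldots,q\}$ be nonempty, let $D$ be the set of its positive differences, and let $y\geq2$. Consider
$$
\theta_t=1+y\sum_{j\in A}\eta_{t-j}\qquad\text{with}\qquad\dP(\eta_0\neq0)=y^{1-p|A|}.
$$
Expand $(\theta_1\cdots\theta_k)^p$ into $(|A|+1)^{pk}$ terms of the form $\prod_s(y\eta_s)^{n_s}$, where $n_s\leq p|A|$. The moment $\dE[(y\eta_s)^{n_s}]$ equals $y$ if $n_s=p|A|$, and it lies in $[0,1]$ otherwise. The first case means that $s+A\subset\{1,\ldots,k\}$ and that all $p$ copies of each $\theta_t$ with $t\in s+A$ contribute $y\eta_s$. These translates of $A$ are therefore disjoint. Conversely, every family of disjoint translates occurs, with the term $1$ chosen at all other times. Since disjointness means that the shifts $s$ avoid $D$,
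\begin{equation}\label{Pack}
y^{\mu(D)/p}\leq R_p\leq(|A|+1)\,y^{\mu(D)/p}.
\end{equation}

Given a graph, keep $F$ and $S$ from Lemma \ref{LemClique}, and now put $J=(S+2)^2$ and $Q=4nJ^2$. Let $A$ consist of
\begin{itemize}
\item the multiples of $S+1$ in $[0,Q]$;
\item the integers $-j(S+2)$ for $1\leq j\leq S+1$;
\item the pairs $\{-2Jh,\,-2Jh+h\}$ for $h\in\{1,\ldots,J-1\}\setminus F$.
\end{itemize}
The differences between the first two families cover $[J,Q]$, as one sees by choosing $j$ congruent to the target modulo $S+1$. The pairs provide $[1,J)\setminus F$. Apart from the differences within pairs, all positive differences exceed $S$. So $D$ contains $[1,Q]\setminus F$ and is disjoint from $F$.

Translate $A$ so that $\min A=0$. Then $q=\max A\leq Q+2J^2-2J$, so the image of a clique repeated with period $Q+2J^2$ avoids $D$. As before, \eqref{MuOmega} follows.

Take $y=2^{10pqQ}$. The input then has size polynomial in $n$. If $\widehat R$ is within a factor $2^q$ of $R_p$, then \eqref{Pack} and $|A|+1\leq2^q$ give
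$$
\Big|\frac{\log_2\widehat R}{10\,q}-Q\,\mu(D)\Big|\leq\frac15.
$$
Together with \eqref{MuOmega}, this determines the integer $\omega$. \qed

\section*{Appendix}

We prove Lemma \ref{LemMode}. Put $y=z^q$, and look for $\phi_z$ in the form
$$
\phi=r\,u_0+s\sum_{j=1}^{q-1}z^ju_j+h\sum_{j=0}^{q-1}z^jv_j.
$$
Let $\phi^+$ be obtained by raising by one the index of each operator. Then $\Theta\phi^+=\phi\,\Theta$ on functions of $x_1,\ldots,x_q$, and $\phi^+$ commutes with $\Pi$. It is thus enough to have $G\phi-z\phi^+G\equiv0$, where $\equiv$ means equality after restriction to $\cV$ and multiplication by $\Pi$ on the left. Since $G$ commutes with $u_2,\ldots,u_{q-1}$ and with $v_1,\ldots,v_{q-1}$,
\begin{align*}
G\phi-z\phi^+G={}&(r-h)\,G\chi_0+(r+h)\,G\chi_0^*+sz\,Gu_1\\
&-rz\,u_1G-y(s+h)\,\chi_q^*G-y(s-h)\,\chi_qG.
\end{align*}
Write $\Xi=u_1\chi_0\chi_q^*$. We have $\Pi\chi_0^*=0$, and $\chi_q=0$ on $\cV$. The anticommutation relations then give
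\begin{align*}
G\chi_0&\equiv w_0\chi_0-w_3\Xi, & \chi_q^*G&\equiv w_0\chi_q^*+w_1\Xi,\\
G\chi_0^*&\equiv w_1u_1-w_2\chi_q^*, & \chi_qG&\equiv-w_2\chi_0-w_3u_1,\\
Gu_1&\equiv w_0u_1-w_1\chi_0-w_3\chi_q^*+w_2\Xi, & u_1G&\equiv w_0u_1+w_1\chi_0+w_3\chi_q^*+w_2\Xi.
\end{align*}
In all six expressions, the vector of coefficients of $(\chi_0,\chi_q^*,u_1,\Xi)$ is orthogonal to $(w_3,-w_1,-w_2,w_0)$. As $w_0>0$, it suffices to cancel the first three coefficients, that is, to solve
$$
\begin{pmatrix}
w_0-w_1z&w_2y-w_1z&-w_0-w_2y\\
w_2+w_3z&w_0y+w_3z&w_2+w_0y\\
w_1-w_0z&w_3y+w_0z&w_1-w_3y
\end{pmatrix}
\begin{pmatrix}r\\s\\h\end{pmatrix}=0.
$$
Subtracting the first column from the second and adding the third turns the second column into $2w_0(-1,y,z)^T$. The cofactors of the first column are then $2w_0$ times
$$
w_1y-w_3y^2-w_2z-w_0yz,\qquad w_1-w_3y-w_0z-w_2yz,\qquad w_2(y^2-1).
$$
Expanding along that column, the determinant is $-2w_0\,yz\,P(z)$. So a nonzero solution exists at each root of $P$. \qed

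\end{document}
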